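**TECHNICAL REPORT**

Claude

*Autonomous unpublished manuscript*

# A short proof of the fundamental lemma on optimal processing times in single machine family scheduling

**Abstract.** Giglio's lemma describes, as a function of $t$, a minimizer of $f(x+t)+g(x)$ over an interval $[x_1,x_2]$. Here $f$ is continuous, nondecreasing and piecewise linear with null initial slope, and $g$ is linear and decreasing on the interval. A short, self-contained proof is given. It includes the correctness of the algorithm that computes the jumps of the minimizer, with ties resolved explicitly and with a missing exit and a division by zero repaired. One exchange argument replaces the original analysis of the relative positions of the breakpoints. No convexity, spacing or genericity assumption is made.

## 1 Introduction

In [1], optimal feedback strategies were obtained for a single machine with several job classes and controllable processing times, assuming that unit tardiness costs exceed unit compression costs. That assumption was dropped in [2], where setups were also introduced. Each step of the resulting dynamic program minimizes a possibly nonconvex function $f(x+t)+g(x)$ with respect to the processing time $x$. Lemma 1 of [3], the main result of that report, gives the solution in terms of jump instants computed by an algorithm of 119 rows. Its proof, the only one known to the present writer, has seven parts and distinguishes cases according to the distances between the breakpoints of $f$.

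These distinctions can be avoided. The problem amounts to minimizing a fixed function over a sliding window, and the graph of that function is a sequence of valleys. The instants returned by the algorithm turn out to be the first times at which the valleys contain a minimizer. At any time, the rightmost valley whose instant has been reached contains a minimizer, namely the point of the window nearest to its bottom. The lemma is proved below in this way, under the hypotheses of [3]. The points at which the printed statement needs a correction or a convention are listed before the proof.

The sliding window and the algorithm are due to [3]. The exchange argument is an elementary instance of the monotonicity of minimizers studied by Topkis [4]. Splitting a window into a left and a right minimum, and discarding a point that has a lower one on its right, are familiar from running minimum filters [5, 6]. The clipped sums in the algorithm obey Lindley's recursion [7]. No result of these works is assumed.

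Section 2 fixes the notation. Section 3 proves the lemma and deduces the form of the optimal cost. Section 4 contains two examples, and section 5 indicates how the results enter the scheduling problem.

## 2 Definitions

**Definition 1.** The function $f:\mathbb R\to\mathbb R$ is continuous, nondecreasing and piecewise linear, with breakpoints $\gamma_1<\dots<\gamma_M$. Put $\gamma_0=-\infty$ and $\gamma_{M+1}=+\infty$. The slope of $f$ on $(\gamma_i,\gamma_{i+1})$ is $\mu_i$, and $\mu_0=0$.

**Definition 2.** Given $x_1<x_2$ and $\nu>0$, put $L=x_2-x_1$ and $g(x)=\nu(x_2-x)$ for $x\in[x_1,x_2]$. The values of $g$ elsewhere play no role.

**Definition 3.** Put $F(y)=f(y)-\nu y$, whose slopes are $\tilde\mu_i=\mu_i-\nu$. Let

- $A=\{a_1<a_2<\dots\}$ collect the indices $i$ with $\tilde\mu_{i-1}<0\le\tilde\mu_i$;
- $B=\{b_1<\dots<b_n\}$ collect the indices $i$ with $\tilde\mu_{i-1}\ge0>\tilde\mu_i$.

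Since $\tilde\mu_0<0$, these indices alternate as $a_1<b_1<a_2<\cdots$, and $|A|$ is $n$ or $n+1$. The *peaks* are $p_j=\gamma_{b_j}$, $j=1,\dots,n$, and the *bottoms* are $v_j=\gamma_{a_{j+1}}$, $j=0,\dots,n$, with $v_n=+\infty$ if $|A|=n$. With $p_0=-\infty$ and $p_{n+1}=+\infty$, the *valleys* are
$$V_j=\{y\in\mathbb R: p_j\le y\le p_{j+1}\},\qquad j=0,\dots,n.$$
Within $V_j$, the slopes of $F$ are negative to the left of $v_j$ and nonnegative to its right.

**Definition 4.** For $y\le z$, cut $[y,z]$ at the breakpoints. Let $\Delta_1,\dots,\Delta_r$ be the increments of $F$ (slope times length) on the pieces, from left to right. Then $S(y,z)$ is their sum. The *clipped sum* $C(y,z)$ is the final value of $w$ obtained by starting from $w=0$ and applying $w\leftarrow\max\{0,w+\Delta_k\}$ for $k=1,\dots,r$. Both are zero if $y=z$.

## 3 Lemmas

The following is algorithm 1 of [3], with its inner loops written as $S$ and $C$. Row numbers refer to that report.

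**Algorithm 1.** Computation of $\omega_j$ for a given $j\in\{1,\dots,n\}$. Throughout, $h$ and $i$ are the indices for which $\gamma_h\le\tau<\gamma_{h+1}$ and $\gamma_i\le\theta<\gamma_{i+1}$.

*Section A (rows 1–21).* Set $\tau=p_j-L$, $\theta=p_j$ and $d=C(\tau,p_j)$.

*Section B (rows 22–78).* While $\tau<p_j$ and $\theta<v_j$, perform the following pass.

1. Set $\psi=\min\{\gamma_{h+1}-\tau,\ \gamma_{i+1}-\theta\}$ and $\delta=C(\tau+\psi,p_j)+S(p_j,\theta+\psi)$.
2. If $\delta>0$, add $\psi$ to $\tau$ and to $\theta$, and set $d=\delta$.
3. If $\delta\le0$, compute
$$m=\min\{S(\tau,v_k):\tau<v_k<p_j\},\qquad \min\emptyset=+\infty, \tag{1}$$
and stop with $\omega_j=\tau-x_1+u$, where
$$u=\begin{cases}
-d/\tilde\mu_i & \text{if } m\le0 \quad\text{(row 59)},\\
d/(\tilde\mu_h-\tilde\mu_i) & \text{if } m=+\infty, \text{ or if } m>0 \text{ and } -(d-m)/\tilde\mu_i\le m/\tilde\mu_h \quad\text{(rows 68, 61)},\\
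-(d-m)/\tilde\mu_i & \text{otherwise}\quad\text{(row 64)}.
\end{cases}$$

*Section C (rows 79–119).* While $\tau<p_j$, perform the following pass.

1. Set $\psi=\gamma_{h+1}-\tau$ and $\delta=C(\tau+\psi,p_j)+S(p_j,v_j)$.
2. If $\delta>0$, add $\psi$ to $\tau$ and set $d=\delta$.
3. If $\delta\le0$, add $d/\tilde\mu_h$ to $\tau$ and set $\theta=\tau+L$. Stop with $\omega_j=+\infty$ if $S(v_j,y)<0$ for $y=\theta$ or for some breakpoint $y\in(v_j,\theta)$. Otherwise stop with $\omega_j=\tau-x_1$.

**Lemma 1.** Let $f$ and $g$ be as in definitions 1 and 2. Then algorithm 1 stops for each $j=1,\dots,n$. Let $t_1^\star<\dots<t_Q^\star$ be the distinct finite values among $\omega_1,\dots,\omega_n$, and let $l(q)$ be the largest $j$ with $\omega_j=t_q^\star$. Put $t_0^\star=-\infty$, $t_{Q+1}^\star=+\infty$ and $l(0)=0$. The following statements hold.

(i) $0=l(0)<\dots<l(Q)=n$. In particular, $1\le Q\le n$ when $n\ge1$.

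(ii) For $q=0,\dots,Q$ and $t_q^\star\le t<t_{q+1}^\star$, the function $f(x+t)+g(x)$ attains its minimum over $x_1\le x\le x_2$ at
$$x^\circ(t)=\begin{cases}
x_2 & t<v_{l(q)}-x_2,\\
v_{l(q)}-t & v_{l(q)}-x_2\le t<v_{l(q)}-x_1,\\
x_1 & t\ge v_{l(q)}-x_1.
\end{cases}\tag{2}$$

(iii) The function $x^\circ$ is continuous, nonincreasing and piecewise linear on each of these intervals, and it jumps strictly upward at $t_1^\star,\dots,t_Q^\star$. If $v_{l(q)}$ is finite, the second branch of (2) occurs in the $q$-th interval. The first occurs exactly when $t_q^\star<v_{l(q)}-x_2$, and the third exactly when $t_{q+1}^\star>v_{l(q)}-x_1$.

Since $v_{l(q)}=\gamma_{a_{l(q)+1}}$, the alternatives in (iii) are the formulas of [3]. They give (5a)–(5b) for $q=0<Q$, (6a)–(6d) for $0<q<Q$, and (7a)–(7b) for $q=Q$. Formula (7c) is the case $v_n=+\infty$. The wording differs from the printed one in four respects.

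- The minimizer need not be unique, so (2) is a selection from the set of minimizers.
- In [3], $x^\circ$ is called nonincreasing. As the upward jumps described there show, this holds only between jumps.
- Two finite values $\omega_j$ may coincide, which leaves $l(q)$ ambiguous in [3]. Example 2 shows why the largest index is taken.
- Row 59 lacks an exit, without which the loop would repeat forever; the exit has been supplied. Row 60 may divide $m>0$ by $\tilde\mu_h=0$; the quotient is read as $+\infty$.

*Proof.* For $x\in[x_1,x_2]$,
$$f(x+t)+g(x)=F(x+t)+\nu(t+x_2).$$
With $s=t+x_1$ and $y=x+t$, the problem is therefore to minimize $F(y)$ over the window $W(s)=[s,s+L]$. A minimizer is said to be *optimal at $s$*. Two observations will be used.

**(a) Projection.** *If $W(s)$ meets $V_j$, then $F$ attains its minimum over $W(s)\cap V_j$ at*
$$c_j(s)=\min\{s+L,\max\{s,v_j\}\}.$$
Indeed, $c_j(s)$ belongs to $W(s)$ and lies between $v_j$ and any point of $W(s)\cap V_j$. Moving towards $v_j$ within $V_j$ does not increase $F$.

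**(b) Exchange.** *Let $y$ be optimal at $s$ and $y'$ optimal at $s'\ge s$. If $y'\le y$, then both points are optimal at both $s$ and $s'$.* Indeed, $s\le s'\le y'\le y\le s+L\le s'+L$. Both points thus lie in both windows, whence $F(y)=F(y')$.

The argument now has three parts:

1. the first position $e_j$ of the window at which $V_j$ contains an optimal point is determined;
2. statements (i)–(iii) are derived with $e_j-x_1$ in the role of $\omega_j$;
3. algorithm 1 is shown to return $e_j-x_1$.

<u>First part</u>

Fix $j\ge1$. For $p_j-L\le s\le p_j$, put
$$P(s)=\min_{[s,p_j]}F,\qquad D(s)=F(\min\{s+L,v_j\})-P(s).$$
By (a), the first term of $D(s)$ is the minimum of $F$ over $W(s)\cap V_j$. This term is nonincreasing in $s$ and $P$ is nondecreasing, so the continuous function $D$ is nonincreasing. Since $D(p_j-L)\ge0>D(p_j)$, it has a first zero
$$\sigma\in[p_j-L,\,p_j).$$
For $s<\sigma$, either the window misses $V_j$ or $D(s)>0$. In both cases $V_j$ contains no optimal point. What happens from $\sigma$ on depends on whether
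$$F(y)<F(v_j)\quad\text{for some } y \text{ with } v_j<y\le\sigma+L. \tag{3}$$

If (3) fails, then $c_j(\sigma)$ is optimal at $\sigma$. It is no worse than the points of $[\sigma,p_j]$ because $D(\sigma)=0$, and no worse than those of $[p_j,c_j(\sigma)]$ by (a). It is no worse than the remaining points of the window, if any, because (3) fails.

If (3) holds, then $F(y)<\min_{V_j}F$, and so $y>p_{j+1}$. A window $W(s)$ with $s\ge\sigma$ that meets $V_j$ satisfies $s\le p_{j+1}<y\le s+L$, and hence contains $y$. Thus $V_j$ never contains an optimal point.

Consequently,
$$e_j=\begin{cases}\sigma&\text{if (3) fails},\\+\infty&\text{if (3) holds}\end{cases}\tag{4}$$
is the least $s$ at which $V_j$ contains an optimal point, with $+\infty$ meaning that there is none. Put also $e_0=-\infty$.

<u>Second part</u>

Suppose that $1\le j<k$ and $e_k<e_j<+\infty$. Take $y\in V_k$ optimal at $e_k$ and $y'\in V_j$ optimal at $e_j$. Then $y'\le y$, so (b) makes $y'$ optimal at $e_k<e_j$, a contradiction. The finite values $e_j$ are therefore nondecreasing in $j$. Moreover $e_n<+\infty$, since $W(s)\subset V_n$ for large $s$. This proves (i).

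Let $t_q^\star\le t<t_{q+1}^\star$, $s=t+x_1$ and $k=l(q)$. By the ordering just proved, $k$ is the largest index with $e_k\le s$. Take any $y'$ optimal at $s$, say $y'\in V_j$. Then $e_j\le s$, so $j\le k$. If $j<k$, take $y\in V_k$ optimal at $e_k$. Since $y'\le y$, it is optimal at $s$ too, by (b). In either case $V_k$ contains a point optimal at $s$. By (a), $c_k(s)$ is such a point, and $c_k(s)-t$ is the right-hand side of (2). This proves (ii).

For $q\ge1$ and $k=l(q)$, one has $v_{l(q-1)}<p_k<v_k$ and $e_k<p_k\le e_k+L$. Hence
$$c_{l(q-1)}(e_k)<p_k\le c_k(e_k),$$
which is the upward jump at $t_q^\star$. The same bounds, at $q$ and $q+1$, give $t_q^\star<v_{l(q)}-x_1$ and $t_{q+1}^\star>v_{l(q)}-x_2$ when $v_{l(q)}$ is finite (trivially so for the infinite endpoints). Thus the second branch occurs. The rest of (iii) is read off (2).

<u>Third part</u>

Fix $j\ge 1$ again. By induction on the number of pieces,
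$$S(y,z)=F(z)-F(y),\qquad C(y,z)=F(z)-\min_{[y,z]}F.$$
For the second identity, appending a linear piece that ends at $z'$ replaces the minimum by the smaller of its old value and $F(z')$. This is the update in definition 4.

A pass never carries $\tau$ beyond $p_j$. In section B one has $\tau+\psi+L=\theta+\psi\le v_j$, and in section C one has $\tau+L\ge v_j$. Therefore, in every pass,
$$d=D(\tau),\qquad\delta=D(\tau+\psi).$$
A pass with $\delta>0$ moves an end of the window to its next breakpoint, and leaves $\tau<p_j$ because $D(p_j)<0$. So a pass with $\delta\le0$ is eventually reached. In that pass $\sigma\in[\tau,\tau+\psi]$, and $d>0$ unless it is the first pass of section B.

Consider this last pass, define $m$ by (1) in either section, and let $0\le u\le\psi$. The leftmost minimizer of $F$ on $[\tau+u,p_j]$ is the left endpoint or a bottom. Indeed, in any other position than the left endpoint it has a negative slope on its left. It is then not $p_j$, and so has a nonnegative slope on its right. Since no breakpoint lies in $(\tau,\tau+\psi)$,
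$$P(\tau+u)=F(\tau)+\min\{\tilde\mu_hu,\ m\}.$$
As $P$ is nondecreasing, it is constant on $[\tau,\tau+\psi]$ if $m\le0$, while $\tilde\mu_h\ge0$ if $m>0$. The first term of $D$ decreases at the rate $\kappa=-\tilde\mu_i>0$ in section B, and at the rate $\kappa=0$ in section C. Hence
$$D(\tau+u)=\begin{cases}d-\kappa u& m\le0,\\ \max\{d-(\kappa+\tilde\mu_h)u,\ d-m-\kappa u\}& m>0.\end{cases}\tag{5}$$

In section B, the zero of (5) is $d/\kappa$ if $m\le0$. If $m>0$, it is the larger of $d/(\kappa+\tilde\mu_h)$ and $(d-m)/\kappa$. The former is at least the latter exactly when $m=+\infty$ or $(d-m)\tilde\mu_h\le m\kappa$, which is the test in step 3. The algorithm thus returns $\sigma-x_1$. This equals $e_j-x_1$, because $\sigma+L\le v_j$ excludes (3).

In section C, the relations $d>0\ge\delta$ and $\kappa=0$ force $m\ge d$ and $\tilde\mu_h>0$ in (5). The first zero is then $u=d/\tilde\mu_h$, so step 3 sets $\tau=\sigma$ and $\theta=\sigma+L$. Its test is equivalent to (3), because $F$ is linear between breakpoints. By (4), the output is again $e_j-x_1$. ∎

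The proof does not use the monotonicity of $f$, and it uses $\mu_0=0$ only through $\mu_0<\nu$. The form of the optimal cost, which is lemma 2 of [3], follows at once.

**Lemma 2.** With $f$ and $g$ as in definitions 1 and 2, the function $H(t)=f(x^\circ(t)+t)+g(x^\circ(t))$ is continuous, nondecreasing and piecewise linear. On the three branches of (2) it equals, respectively,
$$f(t+x_2),\qquad f(v_{l(q)})+\nu(t+x_2-v_{l(q)}),\qquad f(t+x_1)+\nu L.$$

*Proof.* Substitution gives the formulas, and hence piecewise linearity. By lemma 1, $H$ is the pointwise minimum over $x\in[x_1,x_2]$ of the functions $t\mapsto f(x+t)+g(x)$. These are nondecreasing and have the common Lipschitz constant $\max_i\mu_i$, and $H$ inherits both properties. ∎

## 4 Examples

### 4.1 Example 1

Examples 6 and 7 of [3] can be solved directly from (4). Take $x_1=4$, $x_2=8$ and $\nu=1$. Let $f$ have breakpoints $20,24,25,26,36$, followed by the slopes $3,0,1.5,\mu_4,1.5$, where $\mu_4$ is $0$ or $0.9$. The peaks are $24,26$ and the bottoms are $20,25,36$. Adding a constant so that $F(20)=0$ gives $F(v_1)=7$.

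For $j=1$, one has $D(s)=47-2s$ on $[21,24]$, so $\sigma=23.5$ and $\sigma+L=27.5$.

- If $\mu_4=0$, then $F(27.5)=6$, so (3) holds and $\omega_1=+\infty$. For $j=2$, $D(s)=69.5-3s$ on $[22,23.5]$, and $\omega_2=19.1\overline6$.
- If $\mu_4=0.9$, then $F(26)=7.5$ and $F(27.5)=7.35$, so (3) fails and $\omega_1=19.5$. For $j=2$, $D(s)=15.2-0.6s$ on $[25,26]$, and $\omega_2=21.\overline3$.

These values agree with those reported in [3].

### 4.2 Example 2

Take $x_1=1$, $x_2=6$ and $\nu=1$. Let $f$ have breakpoints $0,4,5,6,7$, followed by the slopes $2,0,2,0,2$, with $f(0)=0$. At the breakpoints, $F$ takes the values $0,4,3,4,3$.

The bottoms $v_1=5$ and $v_2=7$ both become optimal at $s=3$, so $\omega_1=\omega_2=2$ and $Q=1$. At $s=6$ one has $F(c_1(6))=4$ and $F(c_2(6))=3$. Formula (2) is thus correct with $l(1)=2$, and would be false with $l(1)=1$.

## 5 Application to single machine scheduling

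In the dynamic program of [2, 3], suppose that the class of the next job has been chosen at time $t$. Let $st$ and $sc$ be the setup time and cost, $dd$ the due date, and $\alpha\ge0$ and $\beta>0$ the unit tardiness and compression costs. Let $pt^{\rm low}<pt^{\rm nom}$ be the bounds on the processing time, and $J$ the cost-to-go of the next state. The choice of the processing time is the problem of lemma 1, with
$$f(y)=\alpha\max\{y+st-dd,0\}+sc+J(y+st),\qquad \nu=\beta,\qquad [x_1,x_2]=[pt^{\rm low},pt^{\rm nom}].$$

The functions of definition 1 are closed under sums, translations and finite minima. By lemma 2, they are also closed under the passage from $f$ to $H$, since $H(t)=f(t+x_2)$ is constant for all sufficiently negative $t$. Backward induction from the null terminal cost therefore shows that every cost-to-go satisfies definition 1. Formula (2) then supplies an optimal processing time for every state and every choice of class.
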